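# A Square-Root Limit for Convex Certificates of Sparse Recovery on Every Near-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for basis pursuit and the Lasso rest on conditions on the design matrix that are hard to check. With $m$ observations these conditions can hold up to sparsity nearly $m$, but the standard linear and semidefinite tests stop near $\sqrt m$. We ask whether higher levels of the sum-of-squares hierarchy pass this barrier on some carefully chosen design. For designs with near-optimal restricted isometry and well-conditioned rows, we show that they do not. On every such design with superpolynomially many columns, each fixed level $\ell\ge3$ certifies the nullspace property up to sparsity $m^{1/2+o(1)}$ and no further. For a given level and accuracy in the exponent, polynomially many columns suffice. The same obstruction holds for the restricted eigenvalue condition, without the assumption on the rows. The results are deterministic and use no hardness hypothesis.

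## 1 Introduction

Much of high dimensional learning relies on $\ell_1$ minimization to estimate a sparse vector from few linear observations. Whether this succeeds depends on the design matrix. Exact recovery is equivalent to the nullspace property, and the usual error bounds under noise assume a restricted eigenvalue condition. Checking the nullspace property is intractable in the worst case (Tillmann and Pfetsch, 2014). A guarantee for the design at hand is therefore usually sought from a convex relaxation.

The standard relaxations lose a square root. Juditsky and Nemirovski (2011) gave a linear programming test, and proved that it cannot certify sparsity above $2\sqrt{2m}$ for any matrix with $m$ rows that is not nearly square. A semidefinite test was proposed by d'Aspremont and El Ghaoui (2011). The square-root barrier is described by d'Aspremont and El Karoui (2010) as common to all tractable conditions then known. This leaves open whether a stronger relaxation, together with a design chosen to suit it, can give statistical optimality and a certificate at once.

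We answer this question for the sum-of-squares (SoS) hierarchy (Lasserre, 2001; Parrilo, 2003) in the high dimensional regime. Call an $m\times n$ design *near-optimal* if it is a restricted isometry of order $m^{1-o(1)}$ and has well-conditioned rows. The precise definition is in §2. The largest sparsity at which the nullspace property holds for such a design is

$$k^*(X)=m^{1-o(1)}. \tag{1.1}$$

Let $k^{(\ell)}(X)$ be the largest sparsity that level $\ell$ of the hierarchy certifies. We prove that if $\log n/\log m\to\infty$, then for every fixed $\ell\ge3$ and **every** near-optimal design,

$$k^{(\ell)}(X)=m^{1/2+o(1)}. \tag{1.2}$$

Thus the gap cannot be avoided by engineering the design within this class. The quantitative version allows growing $\ell$, covers designs of lower quality, and applies also to restricted eigenvalues.

The closest earlier result is the bound of Juditsky and Nemirovski, which holds for individual matrices but concerns one linear program. Other evidence concerns worst-case or random instances. Koiran and Zouzias (2014) and Wang, Berthet and Plan (2016) derive hardness of certifying restricted isometry from planted subgraph hypotheses. Ding et al. (2021) prove low-degree lower bounds for Gaussian designs. Ma and Wigderson (2015) and Potechin and Rajendran (2022) prove SoS lower bounds for sparse PCA on Gaussian data. None of these excludes a special design with a short certificate, and special structure does matter: Bourgain et al. (2011) and Kümmerle and Mixon (2026) construct explicit restricted isometries beyond the square root. To our knowledge, ours is the first lower bound for the nullspace property that holds at all fixed levels for every design in a deterministically defined class.

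The proof combines several known devices. We place moments on the cliques of a hypergraph obtained by thresholding statistics of the data. Wang, Gu and Liu (2015) use a graph version of this device, building on the clique moments of Feige and Krauthgamer (2003) and Meka, Potechin and Wigderson (2015). Our weights are Riesz products. We cancel their higher order terms with a signed measure, a classical technique in harmonic analysis (Méla, 1982). Separating low and high degree terms is familiar from pseudo-calibration (Barak et al., 2019). The new step is a proof of positive semidefiniteness for these weighted moments that needs no randomness in the design.

The model is defined in §2 and the relaxations in §3. The results are stated in §4 and proved in §5, and §6 discusses what remains open.

## 2 Statistical Model

We observe $Xv^*$, possibly with additive noise, where $v^*\in\mathbb R^n$ has at most $k$ nonzero entries and $X\in\mathbb R^{m\times n}$ is a fixed design with $n>m$. Throughout, the columns $x_1,\dots,x_n$ have Euclidean norm at most one, and $\Sigma=n^{-1}XX^\top$.

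### 2.1 Recovery Conditions

The nullspace constant of order $k$ is

$$\gamma_k(X)=\max\big\{u^\top v:\ u\in\{0,\pm1\}^n,\ \|u\|_0=k,\ \|v\|_1=1,\ Xv=0\big\}. \tag{2.1}$$

Basis pursuit recovers every $k$-sparse vector from noiseless data if and only if $\gamma_k(X)<1/2$ (Juditsky and Nemirovski, 2011). Let $k^*(X)$ be the largest such $k$.

For noisy data we use the restricted eigenvalue condition in the form of Loh and Wainwright (2012). Let $\phi_k(X)$ be the largest $\phi\ge0$ such that

$$\|Xv\|_2^2\ge\phi\Big(\|v\|_2^2-\frac{\|v\|_1^2}{2k}\Big)\quad\text{for all }v\in\mathbb R^n. \tag{2.2}$$

### 2.2 Design Classes

Let $\lambda_-(s)$ and $\lambda_+(s)$ be the minimum and maximum of $\|Xv\|_2^2$ over $s$-sparse unit vectors.

**Definition 2.1.** A sequence of designs with $m\to\infty$ is *near-optimal* if, for some $s=m^{1-o(1)}$,

$$m^{-o(1)}\le\lambda_-(s)\le\lambda_+(s)\le m^{o(1)},\qquad \Sigma\succeq m^{-1-o(1)}I.$$

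The last condition holds when the columns have unit norm and the rows are orthogonal and of equal length, since then $\Sigma=I/m$. It excludes rows of negligible norm, which change the kernel without noticeably changing the sparse eigenvalues. When $\log n=m^{o(1)}$ and $n\ge m^3$, normalized random sign matrices are near-optimal with high probability. So are normalized random row subsets of a Hadamard matrix (Rudelson and Vershynin, 2008).

In place of restricted isometry, our lower bounds need only the following weaker property.

**Definition 2.2.** The design is *$\sigma$-spread* if, for every $w\in\mathbb R^m$, at most $\sqrt n$ columns satisfy $|x_i^\top w|>\sigma\|w\|_2$.

For $s\le\sqrt n$, every design is $\sqrt{\lambda_+(s)/s}$-spread. Otherwise some $s$ columns would form a submatrix of squared operator norm greater than $\lambda_+(s)$.

## 3 Convex Relaxation Hierarchy

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $M^+$ for the pseudoinverse of $M$. The standard basis vectors are $e_i$, and $\mathrm e$ is Euler's number.

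Introduce variables $u,p,q\in\mathbb R^n$ and put $v=p-q$. Apart from $Xv=0$, the constraints in (2.1) become $p,q\ge0$ together with

$$u_i^3=u_i,\qquad \sum_iu_i^2=k,\qquad p_iq_i=0,\qquad \sum_i(p_i+q_i)=1. \tag{3.1}$$

A *level-$\ell$ pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2\ell$ in $(u,p,q)$ such that:

1. $\widetilde{\mathbb E}[1]=1$.
2. $\widetilde{\mathbb E}[PF]=0$ whenever $P=0$ is an equation in (3.1) and $\deg(PF)\le2\ell$.
3. $\widetilde{\mathbb E}[MF^2]\ge0$ whenever $M$ is a monomial in $(p,q)$ and $\deg(MF^2)\le2\ell$.

These functionals form the feasible set of a semidefinite program of size $n^{O(\ell)}$. We include the equations $p_iq_i=0$ and all products of the inequalities, so our lower bounds also cover formulations that omit them.

Let $\gamma_k^{(\ell)}(X)$ be the supremum of $\widetilde{\mathbb E}[u^\top v]$ when the equations $Xv=0$ are added to (3.1). Let $k^{(\ell)}(X)$ be the largest $k$ with $\gamma_k^{(\ell)}(X)<1/2$. Similarly, let $\phi_k^{(\ell)}(X)$ be the largest $\phi\ge0$ such that every level-$\ell$ pseudo-expectation for (3.1) satisfies

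$$\widetilde{\mathbb E}\|Xv\|^2\ge\phi\Big(\widetilde{\mathbb E}\|v\|^2-\frac1{2k}\Big). \tag{3.2}$$

Evaluation at a feasible point is a pseudo-expectation, so $\gamma_k^{(\ell)}\ge\gamma_k$ and $\phi_k^{(\ell)}\le\phi_k$. By weak duality, no SoS proof of degree $2\ell$ from these constraints certifies better constants than $\gamma_k^{(\ell)}$ and $\phi_k^{(\ell)}$.

## 4 Main Result

Both lower bounds hold in the following regime, where $\varepsilon\in(0,1)$ and $m_0(\varepsilon)$ is a sufficiently large constant:

$$m\ge m_0(\varepsilon),\quad 1\le\ell\le m^{\varepsilon/20},\quad n\ge m^{10^5\ell^2/\varepsilon},\quad \sigma\ge m^{-1/2},\quad \sigma m^{1+\varepsilon}\le k\le m. \tag{4.1}$$

We have not optimized the constants.

### 4.1 Nullspace Property

We first record the standard guarantee that holds without computational constraints. Suppose that $\lambda_-(s)>0$, and put $\kappa=\lambda_+(s)/\lambda_-(s)$.

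**Proposition 4.1.** If $k<s/(16\kappa)$, then $\gamma_k(X)<1/2$ and $\phi_k(X)\ge\lambda_-(s)/2$.

*Proof.* Given in §5.1. □

The relaxation behaves very differently. Its value is close to the trivial bound of one.

**Theorem 4.2.** Assume (4.1). Every $\sigma$-spread design with $\Sigma\succeq m^{-1-\varepsilon/10}I$ satisfies

$$\gamma_k^{(\ell)}(X)\ge1-m^{-\varepsilon/30}.$$

*Proof.* Given in §5.1. □

When $\lambda_+(s)=O(1)$ and $s\le m$, the theorem limits the certified sparsity to $O(m^{1+\varepsilon}/\sqrt s)$. The limit thus becomes more severe as the restricted isometry of the design improves. It is also enough that the hypotheses hold for a column submatrix, possibly after an invertible transformation of the rows. Such a transformation preserves the kernel, and pseudo-expectations can be extended by zeros.

The next proposition gives the matching certificate. It is the square-root guarantee of Juditsky and Nemirovski (2011), expressed in our hierarchy.

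**Proposition 4.3.** For $\ell\ge3$ we have $\gamma_k^{(\ell)}(X)\le2k\sqrt{\kappa/s}$.

*Proof.* Given in §5.1. □

**Corollary 4.4.** Every near-optimal sequence of designs with $\log n/\log m\to\infty$ satisfies (1.1), and satisfies (1.2) for each fixed $\ell\ge3$.

*Proof.* Given in §5.1. □

### 4.2 Restricted Eigenvalue Condition

For the restricted eigenvalue condition, no lower bound on $\Sigma$ is needed.

**Theorem 4.5.** Assume (4.1). Every $\sigma$-spread design satisfies

$$\phi_k^{(\ell)}(X)\le m^{-\varepsilon/30}.$$

*Proof.* Given in §5.2. □

Suppose the sparse eigenvalues of order $s=m^{1-o(1)}$ lie between two positive constants. Then the true restricted eigenvalue is bounded below up to sparsity $m^{1-o(1)}$, while the certified one is polynomially small from sparsity $m^{1/2+\varepsilon+o(1)}$ onward.

The exponent $1/2$ cannot be lowered. If the columns are unit vectors with pairwise inner products at most $\mu$ in absolute value, then $\phi_k^{(1)}\ge1$ for $k\le1/(2\mu)$. This follows because $(p_i+q_i)(p_j+q_j)\pm v_iv_j$ has nonnegative coefficients. Random sign designs have $\mu=O(\sqrt{\log n/m})$.

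## 5 Proof of Main Results

Both theorems follow from one construction, which we give in §5.1.

### 5.1 Proof for Nullspace Property

*Proof of Proposition 4.1.* Sort the coordinates of $v$ by decreasing magnitude and divide them into blocks $T_0,T_1,\dots$ of size $s$. Then $\sum_{j\ge1}\|v_{T_j}\|\le\|v\|_1/\sqrt s$, and hence

$$\sqrt{\lambda_-(s)}\,\|v_{T_0}\|\le\|Xv\|+\sqrt{\lambda_+(s)/s}\,\|v\|_1.$$

Since $\kappa\ge1$, it follows that

$$\|v\|\le\lambda_-(s)^{-1/2}\|Xv\|+2\sqrt{\kappa/s}\,\|v\|_1. \tag{5.1}$$

On the kernel this gives $\gamma_k\le2\sqrt{k\kappa/s}<1/2$. Squaring (5.1) gives $\|v\|^2\le2\|Xv\|^2/\lambda_-(s)+8\kappa\|v\|_1^2/s$, which proves the second claim. □

We now prepare the proof of Theorem 4.2. The idea is to draw a genuinely random sign pattern $u$ and cancel $Xu$ using other columns of small total weight. Those columns are selected by a signed functional that is nonnegative on low-degree squares. A reserved set of columns then removes the remaining error exactly. The lower bound on $\Sigma$ is not used until the last line of the proof.

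**Parameters.** Assume (4.1) and that $X$ is $\sigma$-spread. Set

$$\eta=m^{-\varepsilon/10},\quad \tau=\frac\eta m,\quad \theta=\frac1{k\eta^2},\quad \beta=\eta^7,\quad d=4\ell,\quad \rho=m^{10d},$$

$$R=\lceil100d/\varepsilon\rceil,\qquad h=2d+\lceil300d^2/\varepsilon\rceil,\qquad \omega=m^{2d+6}/\sqrt n.$$

For large $m_0(\varepsilon)$, (4.1) gives

$$\eta\le\tfrac1{100},\quad \ell\eta\le\sqrt\eta,\quad \max(2d,R)\le\tfrac1\eta,\quad \eta k\ge1,\quad \tau\ge m^{-1.1},\quad \frac{\theta\sigma}\tau\le\beta,\quad k\theta\beta=\eta^5,$$

and also

$$\eta^R\le\rho^{-1},\qquad \eta^{h-2d}\le\rho^{-3d},\qquad m^{2h}\sqrt\omega\le\rho^{-3d}. \tag{5.2}$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\tau$, and let $W=(\Pi\Sigma\Pi)^+$. Then $\Sigma W=W\Sigma=\Pi$ and $\|W\|\le1/\tau$.

**The sign pattern.** Choose disjoint sets $V_0,\dots,V_k$ of $m^4$ column indices each, such that the matrices $\Sigma_j=m^{-4}\sum_{i\in V_j}x_ix_i^\top$ satisfy

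$$\|\Sigma_j-\Sigma\|\le\tau/4. \tag{5.3}$$

Such sets exist. A uniformly random choice has $\mathbb E\|\Sigma_j-\Sigma\|_F^2\le m^{-4}$, so (5.3) fails for some $j$ with probability at most $16(k+1)m^{-4}\tau^{-2}<1$. Note that (5.3) implies $W\Sigma_jW\preceq(2/\tau)I$.

Let $b_1,\dots,b_k$ be independent, with $b_j$ uniform on $\{\pm e_i:i\in V_j\}$, and put $u=\sum_jb_j$. From now on, $\mathbb E$ and the function norm $\|\cdot\|_2$ refer to the law of $b=(b_1,\dots,b_k)$. For a column index $a$, define

$$K_a(b_j)=\theta\,x_a^\top WXb_j.$$

Call $a$ *admissible* if it lies in none of $V_0,\dots,V_k$ and $|K_a(b_j)|\le\beta$ for all $j$ and all values of $b_j$. Call a set of at most $2d$ admissible indices *good* if each of its subsets $I$ with $|I|\ge2$ satisfies

$$\Big|\mathbb E\prod_{a\in I}K_a(b_j)\Big|\le2\theta\beta^{|I|-1}\quad\text{for all }1\le j\le k. \tag{5.24}$$

Subsets of good sets are good. The next lemma is the only place where spreadness is used.

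**Lemma 5.1.** Let $S$ be good with $|S|<2d$. For all but $\omega n$ indices $a$, we have $a\notin S$ and $S\cup\{a\}$ is good.

*Proof.* Since $\|Wx_i\|\le1/\tau$, spreadness shows that at most $(k+1)m^4+km^4\sqrt n$ indices are inadmissible.

Fix $j$ and a nonempty $I\subseteq S$, and put $w=\mathbb E[WXb_j\prod_{a'\in I}K_{a'}(b_j)]$. We have $\mathbb EK_{a'}(b_j)^2\le2\theta^2/\tau$, so the Cauchy–Schwarz inequality gives

$$\|w\|\le\sqrt{2/\tau}\ \Big\|\prod_{a'\in I}K_{a'}(b_j)\Big\|_2\le\frac{2\theta\beta^{|I|-1}}\tau.$$

The expectation in (5.24) for $I\cup\{a\}$ equals $\theta x_a^\top w$. Its absolute value is at most $2\theta\beta^{|I|}$ for all but $\sqrt n$ indices $a$. The total number of excluded indices is therefore at most $2d+(k+1)m^4+(km^4+k4^d)\sqrt n\le\omega n$. □

**The weighted moments.** Bernstein's inequality states that $|P'(0)|\le R\max_{[-1,1]}|P|$ for every real polynomial $P$ of degree at most $R$. By separation in finite dimensions, the functional $P\mapsto P'(0)/R$ is a convex combination of signed evaluations at points of $[-1,1]$. Hence there are finitely many nonzero weights $\nu_c$, with $c\in[-1,1]$, such that

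$$\sum_c\nu_cc^i=\mathbb 1(i=1)\quad(0\le i\le R),\qquad \|\nu\|_1\le R. \tag{5.4}$$

In particular, $\|\nu\|_1/\theta\le\eta k$.

A *mark* is a pair $\alpha=(a,c)$ of a column index and a point in the support of $\nu$. It has probability $\pi_\alpha=|\nu_c|/(n\|\nu\|_1)$. A set of marks is *proper* if its column indices are distinct and admissible. It is *good* if in addition these indices form a good set. For proper $S$, put

$$\pi_S=\prod_{\alpha\in S}\pi_\alpha,\qquad w_{S,j}=\prod_{(a,c)\in S}\big(1+cK_a(b_j)\big),\qquad z_S=\prod_{j=1}^kw_{S,j}.$$

These quantities are positive, and $\sum_S\pi_S\le\prod_\alpha(1+\pi_\alpha)\le\mathrm e$. Since $\mathbb EK_a(b_j)=0$, every good $S$ satisfies

$$|\mathbb Ew_{S,j}-1|\le\sum_{i\ge2}\binom{2d}i2\theta\beta^{i-1}\le\frac{2\eta^3}k,\qquad \mathbb Ez_S\le2. \tag{5.5}$$

Consider real functions of $(b,Y)$, where $Y$ ranges over all proper sets. Let $y_S=\mathbb 1(S\subseteq Y)$ and $y_\alpha=\mathbb 1(\alpha\in Y)$. By Möbius inversion, each function has a unique expansion $F=\sum_Sf_S(b)y_S$ over proper sets. Let $\mathcal A_i$ be the span of the functions $f(b)y_S$ in which $|S|\le i$ and $f$ depends on at most $i$ of the $b_j$. Then $\mathcal A_i\mathcal A_{i'}\subseteq\mathcal A_{i+i'}$.

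Define three linear functionals by

$$\mathcal L_0[fy_S]=\mathbb 1(S\text{ good})\,\rho^{|S|}\pi_S\,\mathbb E[fz_S],\qquad \mathcal L_1[F]=\sum_{|Y|\le d}\pi_Y\,\mathbb EF(b,Y),\qquad \mathcal L=\mathcal L_0+\rho^{-1}\mathcal L_1.$$

The functional $\mathcal L_1$ is integration against a positive measure of mass at most $\mathrm e$.

**Lemma 5.2.** We have $\mathcal L[F^2]\ge0$ for every $F\in\mathcal A_d$.

*Proof.* Write $F=\sum_{|S|\le d}f_Sy_S$ and $D(F)=\sum_S\pi_S\|f_S\|_2^2$. We have $f_S=\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}F(\cdot,Y)$ and $\sum_{S\supseteq Y}\pi_S\le\mathrm e\,\pi_Y$. Therefore

$$D(F)\le\mathrm e\,2^d\,\mathcal L_1[F^2]. \tag{5.6}$$

It remains to show that $\mathcal L_0[F^2]$ is at least a very small negative multiple of $D(F)$.

*Step 1: Separate the shared marks.* For good $U$, let $\mathcal E_U$ consist of the sets $A$ disjoint from $U$ for which $U\cup A$ is good and has size at most $d$. For $A,A'\in\mathcal E_U$, let $\chi(A,A')$ indicate that $A\cap A'=\varnothing$ and that $U\cup A\cup A'$ is good.

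Let $\mathbb P_U$ be the product probability measure with density $z_U/\mathbb Ez_U$, and let $\langle\cdot,\cdot\rangle_U$ be its inner product. Put $G_A=z_Af_{U\cup A}$. Grouping the terms of $F^2$ by the intersection $U$ of their index sets gives

$$\mathcal L_0[F^2]=\sum_U\rho^{|U|}\pi_U\,\mathbb Ez_U\sum_{A,A'\in\mathcal E_U}\rho^{|A|+|A'|}\pi_A\pi_{A'}\,\chi(A,A')\,\langle G_A,G_{A'}\rangle_U. \tag{5.7}$$

Fix $U$ and $A$, and add $i\le d$ independent marks with law $\pi$ to $U\cup A$, one at a time. By Lemma 5.1, the probability of repeating a column or losing goodness is at most $i\omega$. Each set of size $i$ arises from $i!$ sequences. Summing over $i$ and $A$ gives

$$\sum_{A,A'\in\mathcal E_U}\pi_A\pi_{A'}\big(1-\chi(A,A')\big)\le\mathrm e^2\omega. \tag{5.8}$$

*Step 2: Split the inner product by degree.* Let $G=\sum_{J\subseteq[k]}G^J$ denote the orthogonal Hoeffding decomposition under $\mathbb P_U$. Write

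$$\langle G_A,G_{A'}\rangle_U=\mathrm{Low}(A,A')+\mathrm{High}(A,A'),$$

where the two terms sum $\langle G_A^J,G_{A'}^J\rangle_U$ over $|J|\le h$ and over $|J|>h$ respectively. The matrix $\mathrm{Low}$ is a Gram matrix, so it is positive semidefinite. With $n_A=\|f_{U\cup A}\|_2$, we claim that

$$|\mathrm{Low}(A,A')|\le4m^{4d+2h}n_An_{A'}\quad\text{for all }A,A'\in\mathcal E_U, \tag{5.9}$$

$$|\mathrm{High}(A,A')|\le4m^{4d}\eta^{h-2d}n_An_{A'}\quad\text{if }\chi(A,A')=1. \tag{5.10}$$

To prove the claim, first take the Hoeffding decomposition of $f_{U\cup A}$ under the original law of $b$. It has at most $(k+1)^d\le m^{2d}$ terms. Each term depends on at most $d$ coordinates and has norm at most $n_A$. Do the same for $A'$. Fix one term $f$ of the first decomposition and one term $f'$ of the second. Let $H$ be the union of their coordinate sets, so that $|H|\le2d$, and put

$$\Phi=f\prod_{j\in H}w_{A,j},\qquad \Phi'=f'\prod_{j\in H}w_{A',j}.$$

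Under $\mathbb P_U$, let $\mu_j$ and $\mu_j'$ be the means of $w_{A,j}$ and $w_{A',j}$, and let $C_j$ be their covariance. Independence of the coordinates gives

$$\big\langle(z_Af)^J,(z_{A'}f')^J\big\rangle_U=\big\langle\Phi^{J\cap H},\Phi'^{\,J\cap H}\big\rangle_U\prod_{j\in J\setminus H}C_j\prod_{j\notin J\cup H}\mu_j\mu_j'. \tag{5.11}$$

We bound the three factors separately. Put $\delta=2\eta^3/k$.

- By (5.5), $\|\Phi\|_U^2\le(1+\beta)^{4d^2}(1-\delta)^{-k}n_A^2\le2n_A^2$, and likewise for $\Phi'$. Hence the absolute values of the first factor, summed over all subsets of $H$, total at most $2n_An_{A'}$.
- We have $\mu_j=\mathbb Ew_{U\cup A,j}/\mathbb Ew_{U,j}$, so $|\mu_j-1|\le3\delta$, and likewise for $\mu_j'$. The last factor is therefore at most $(1+3\delta)^{2k}\le2$.
- We always have $|C_j|\le1$, because $w_{A,j}$ and $w_{A',j}$ take values in $[0,2]$. If $\chi(A,A')=1$, their product has mean $\mathbb Ew_{U\cup A\cup A',j}/\mathbb Ew_{U,j}$, which is within $3\delta$ of one. In that case $|C_j|\le10\delta\le\eta/k$.

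When $|J|\le h$, there are at most $(k+1)^h\le m^{2h}$ choices of $J\setminus H$. When $|J|>h$, we have $|J\setminus H|>h-2d$. If also $\chi(A,A')=1$, the absolute values of the middle factor sum to at most

$$\sum_{i>h-2d}\binom ki(\eta/k)^i\le\eta^{h-2d}.$$

Summing (5.11) over $J$ and over the at most $m^{4d}$ pairs $(f,f')$ proves (5.9) and (5.10).

*Step 3: Sum the errors.* In (5.7), substitute

$$\chi\,\langle G_A,G_{A'}\rangle_U=\mathrm{Low}-(1-\chi)\,\mathrm{Low}+\chi\,\mathrm{High}.$$

The first term contributes a nonnegative amount. By (5.8) and the Cauchy–Schwarz inequality,

$$\sum_{A,A'}(1-\chi)\pi_A\pi_{A'}n_An_{A'}\le\mathrm e\sqrt\omega\sum_A\pi_An_A^2,\qquad \sum_{A,A'}\pi_A\pi_{A'}n_An_{A'}\le\mathrm e\sum_A\pi_An_A^2.$$

Moreover, $\sum_U\pi_U\sum_A\pi_An_A^2\le2^dD(F)$ and $|U|+|A|+|A'|\le2d$. Using (5.5), (5.9), (5.10) and then (5.2), we obtain

$$\mathcal L_0[F^2]\ge-8\mathrm e\,2^dm^{4d}\rho^{2d}\big(m^{2h}\sqrt\omega+\eta^{h-2d}\big)D(F)\ge-16\mathrm e\,2^dm^{4d}\rho^{-d}D(F).$$

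Since $16\mathrm e^24^dm^{4d}\le\rho$, (5.6) shows that the right side is at least $-\rho^{-1}\mathcal L_1[F^2]$. □

**The residual.** Define

$$\bar y=\rho^{-1}\sum_\alpha y_\alpha,\qquad r=\Pi Xu-\frac{\|\nu\|_1}{\theta\rho}\sum_{(a,c)}\operatorname{sign}(\nu_c)\,y_{(a,c)}\,x_a. \tag{5.12}$$

The function $\bar y$ and the coordinates of $r$ belong to $\mathcal A_1$.

**Lemma 5.3.** We have $\mathcal L\|r\|^2\le m^3/\rho$.

*Proof.* Put $\bar\Sigma=\sum_{j=1}^k\Sigma_j$ and $T=\operatorname{tr}(\Pi\bar\Sigma\Pi)$. Expanding $\mathcal L_0\|r\|^2$ gives four contributions. The first is $\mathbb E\|\Pi Xu\|^2=T$.

For the cross term, note that $\mathbb E[z_{\{(a,c)\}}Xu]=c\theta\bar\Sigma Wx_a$. By (5.4), the cross term equals

$$-\frac2n\sum_{a\text{ admissible}}x_a^\top\Pi\bar\Sigma Wx_a.$$

If the sum ran over all $a$, this would be $-2T$. By Lemma 5.1, the difference is at most $2\omega k/\tau$.

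Ordered pairs of distinct marks contribute

$$\frac1{n^2\theta^2}\sum_{\substack{a\ne a'\\ \{a,a'\}\text{ good}}}x_a^\top x_{a'}\sum_{c,c'}\nu_c\nu_{c'}\prod_{j=1}^k(1+cc'\Psi_j),\qquad \Psi_j=\theta^2x_a^\top W\Sigma_jWx_{a'}.$$

For a good pair, $\sum_j|\Psi_j|\le2\eta^5$. Expand the product in powers of $cc'$. By (5.4), the inner sum equals $\sum_j\Psi_j$ up to an error of at most $\|\nu\|_1^2\eta^R$. These errors contribute at most $m^2/\rho$ in total. The main term, extended to all pairs, equals

$$\frac1{n^2}\sum_{a,a'}(x_a^\top x_{a'})\,x_a^\top W\bar\Sigma Wx_{a'}=\operatorname{tr}(\Sigma W\bar\Sigma W\Sigma)=T.$$

By Lemma 5.1, this extension changes its value by at most $2\omega k/\tau^2$.

Finally, pairs of equal marks contribute at most $(\|\nu\|_1/\theta)^2/\rho\le m^2/\rho$. The main terms cancel, so $\mathcal L_0\|r\|^2\le3m^2/\rho$ by (5.2). When $|Y|\le d$ we have $\|r\|\le2m$, and hence $\mathcal L_1\|r\|^2\le4\mathrm e\,m^2$. Combining the two bounds proves the lemma. □

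The next lemma allows us to set $r=0$ when evaluating the objectives.

**Lemma 5.4.** We have $1\le\mathcal L[1]\le1+\mathrm e/\rho$, and

$$0\le\mathcal L_0[\bar y^j]\le\mathcal L[\bar y^j]\le4\qquad(0\le j\le2d). \tag{5.13}$$

Moreover, let $P$ be a polynomial of degree at most $d$ in $\bar y$ and the coordinates of $r$ and $Xu$, whose coefficients have absolute sum at most $m^{2d}$. Let $P_0$ be obtained by setting $r=0$. Then $|\mathcal L[P]-\mathcal L[P_0]|\le1$.

*Proof.* The bounds on $\mathcal L[1]$ are immediate. We have $0\le\mathcal L_0[y_S]\le2\rho^{|S|}\pi_S$ and $i!\sum_{|S|=i}\pi_S\le1$. For $j\ge1$, group the terms of $\bar y^j$ by their pattern of repeated marks. There are at most $j^j$ patterns, so

$$\mathcal L_0[\bar y^j]\le2(1+j^j/\rho)\le3.$$

Since $\bar y\le1$ when $|Y|\le d$, (5.13) follows.

Next, $|\mathcal L[fy_S]|\le\|f\|_\infty\mathcal L[y_S]$. Each argument of $P$ has an expansion in the $y_S$ whose coefficients are bounded in supremum norm by those of $m(1+\bar y)$. Such coefficientwise bounds multiply, because $y_Sy_{S'}$ is either $y_{S\cup S'}$ or zero. Thus every monomial $G$ of degree at most $d$ in these arguments satisfies

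$$\mathcal L[G^2]\le m^{2d}\,\mathcal L[(1+\bar y)^{2d}]\le4(2m)^{2d}.$$

Every monomial of $P-P_0$ has the form $r_iG$ with $G\in\mathcal A_d$. Lemma 5.2 permits the Cauchy–Schwarz inequality on $\mathcal A_d$. Together with Lemma 5.3, it gives

$$|\mathcal L[P-P_0]|\le m^{2d}\cdot2(2m)^d\cdot\sqrt{m^3/\rho}\le1.\qquad\square$$

*Proof of Theorem 4.2.* We first remove the residual using the columns in $V_0$. Take a vertex $g$ of the polytope

$$\Big\{g\in[-1,1]^{V_0}:\ \sum_{i\in V_0}g_ix_i=0\Big\}.$$

All but at most $m$ of its coordinates are $\pm1$. Let $V'$ be the set of these coordinates, and put $\Sigma'=m^{-4}\sum_{i\in V'}x_ix_i^\top$. By (5.3), $\|\Sigma'-\Sigma\|\le\tau/4+m^{-3}\le\tau/2$. Hence $W'=(\Pi\Sigma'\Pi)^+$ satisfies $\|W'\|\le2/\tau$ and $\Pi\Sigma'W'=\Pi$.

Define a vector-valued function of $(b,Y)$ by

$$\widehat v_i=\begin{cases}u_i,& i\in V_1\cup\dots\cup V_k,\\[2pt] -\dfrac{\|\nu\|_1}{\theta\rho}\displaystyle\sum_c\operatorname{sign}(\nu_c)\,y_{(i,c)},& i\text{ admissible},\\[2pt] m^{-4}\big[g_i(1+\|r\|^2/\tau^2)-\mathbb 1(i\in V')\,x_i^\top W'r\big],& i\in V_0,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

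By (5.12), the following identities hold pointwise:

$$X\widehat v=(I-\Pi)Xu+(I-\Sigma'W')r,\qquad \Pi X\widehat v=0,\qquad u^\top\widehat v=k. \tag{5.14}$$

Let $\widehat p$ and $\widehat q$ be the positive and negative parts of $\widehat v$. Each of their coordinates is a sum of squares of elements of $\mathcal A_1$. In the first two cases above, they are nonnegative combinations of indicators, since $Y$ contains at most one mark per column. For $i\in V_0\setminus V'$, they are nonnegative multiples of $1+\|r\|^2/\tau^2$. For $i\in V'$, the claim follows from

$$m^4g_i\widehat v_i=\Big\|\frac r\tau-\frac{\tau g_i}2W'x_i\Big\|^2+\Big(1-\frac{\tau^2}4\|W'x_i\|^2\Big),$$

in which the last term is a nonnegative constant.

Put $N=\|\widehat v\|_1$. Then $N-k$ is also a sum of squares of elements of $\mathcal A_1$. Thus $N\ge k$ pointwise, and Lemma 5.2 gives

$$\mathcal L[N^j]\ge k^j\qquad(0\le j\le2\ell). \tag{5.15}$$

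For a polynomial $F$ of degree at most $2\ell$, define

$$\widetilde{\mathbb E}[F]=\frac{\mathcal L\big[N^{2\ell}F(u,\widehat p/N,\widehat q/N)\big]}{\mathcal L[N^{2\ell}]}. \tag{5.16}$$

*Feasibility.* Clearly $\widetilde{\mathbb E}[1]=1$. The point $(u,\widehat p/N,\widehat q/N)$ satisfies (3.1) and $\Pi Xv=0$ for every $(b,Y)$, so $\widetilde{\mathbb E}$ respects these equations.

For positivity, let $M$ be a monomial in $(p,q)$ of degree $i$, and let $F$ have degree $j$, with $i+2j\le2\ell$. The numerator of $\widetilde{\mathbb E}[MF^2]$ is $\mathcal L$ applied to

$$M(\widehat p,\widehat q)\,N^{2\ell-i-2j}\,\big(N^jF(u,\widehat p/N,\widehat q/N)\big)^2.$$

The product of the first two factors is a sum of squares of elements of $\mathcal A_{2\ell-2j}$. The function inside the last square belongs to $\mathcal A_{3j}$. Since $2\ell+j\le d$, Lemma 5.2 shows that the numerator is nonnegative.

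*Objective value.* Explicitly,

$$N=k+\frac{\|\nu\|_1}\theta\,\bar y+\frac{\|g\|_1}{m^4}\Big(1+\frac{\|r\|^2}{\tau^2}\Big)-\frac1{m^4}\sum_{i\in V'}g_ix_i^\top W'r.$$

This is a quadratic polynomial in $(\bar y,r)$ with absolute coefficient sum at most $m^4$. Let $N_0$ be its value at $r=0$. The coefficients of $N_0$ are nonnegative and are bounded by those of $k(1+\eta+\eta\bar y)$. Since $(1+2\eta)^{2\ell}\le1+8\sqrt\eta$, Lemma 5.4 gives

$$\mathcal L[N^{2\ell}]\le1+\mathcal L[N_0^{2\ell}]\le1+k^{2\ell}\big(1+\mathrm e/\rho+32\sqrt\eta\big)\le k^{2\ell}(1+34\sqrt\eta).$$

By (5.14) and (5.15), for large $m$,

$$\widetilde{\mathbb E}[u^\top v]=\frac{k\,\mathcal L[N^{2\ell-1}]}{\mathcal L[N^{2\ell}]}\ge1-34\sqrt\eta\ge1-m^{-\varepsilon/30}. \tag{5.17}$$

Finally, the hypothesis $\Sigma\succeq\tau I$ means that $\Pi=I$. Therefore $\widetilde{\mathbb E}$ respects $Xv=0$, and the theorem follows. □

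*Proof of Proposition 4.3.* Put $\mu=2\sqrt{\kappa/s}$. By (5.1), $|v_i|\le\mu\|v\|_1$ on the kernel of $X$. The Hahn–Banach theorem gives a matrix $B$ with $|B_{ij}|\le\mu$ such that the rows of $I-B$ lie in the row space of $X$.

Modulo $u_i^3=u_i$, we have $u_i^2\pm u_i=(u_i^2\pm u_i)^2/2$. Hence, at level three, $|\widetilde{\mathbb E}[u_ip_j]|\le\widetilde{\mathbb E}[u_i^2p_j]$, and likewise for $q_j$. Every pseudo-expectation respecting $Xv=0$ therefore satisfies

$$\widetilde{\mathbb E}[u^\top v]=\widetilde{\mathbb E}[u^\top Bv]\le\mu\sum_{i,j}\widetilde{\mathbb E}[u_i^2(p_j+q_j)]=\mu k.\qquad\square$$

*Proof of Corollary 4.4.* Any $m+1$ columns are linearly dependent, so $\gamma_k=1$ for $k>m$. Proposition 4.1 then gives (1.1), and Proposition 4.3 gives $k^{(\ell)}\ge m^{1/2-o(1)}$.

The design is $\sigma$-spread for some $\sigma=m^{-1/2+o(1)}$ with $\sigma\ge m^{-1/2}$. For every fixed $\varepsilon$ and all large $m$, Theorem 4.2 applies to each $k$ between $\sigma m^{1+\varepsilon}$ and $m$. Thus $k^{(\ell)}\le m^{1/2+\varepsilon+o(1)}$. Since $\varepsilon$ is arbitrary, (1.2) follows. □

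### 5.2 Proof for Restricted Eigenvalue Condition

*Proof of Theorem 4.5.* We use the pseudo-expectation (5.16). Its feasibility for (3.1) and the estimate (5.17) did not require $\Pi=I$. Put $Q=\|(I-\Pi)Xu\|^2$. By (5.3),

$$(I-\Pi)\Sigma_j(I-\Pi)\preceq2\tau I.$$

Let $S$ be good. Under $\mathbb P_S$ the $b_j$ are independent, and their densities with respect to the original laws lie in $[1-\eta,1+\eta]$. Consequently, $(I-\Pi)Xb_j$ has expected squared norm at most $4\tau m=4\eta$. By the Cauchy–Schwarz inequality, its mean has norm at most $\eta\sqrt{2\tau}$. The expectation of $Q$ under $\mathbb P_S$ is therefore at most $4\eta k+2\eta^2\tau k^2\le5\eta k$. This shows that

$$\mathcal L_0[Qy_S]\le5\eta k\,\mathcal L_0[y_S].$$

The function $N_0^{2\ell-2}$ has nonnegative constant coefficients in the $y_S$. Using (5.13) and $(1+2\eta)^{2\ell}\le2$, we get

$$\mathcal L_0[QN_0^{2\ell-2}]\le40\eta k^{2\ell-1},\qquad \rho^{-1}\mathcal L_1[QN_0^{2\ell-2}]\le2\mathrm e\,k^{2\ell}/\rho\le1.$$

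By (5.14), $\|X\widehat v\|^2$ is a quadratic polynomial in $(Xu,r)$ with absolute coefficient sum at most $m^5$, and it equals $Q$ at $r=0$. Lemma 5.4 therefore applies to $N^{2\ell-2}\|X\widehat v\|^2$. Together with (5.15) and $\eta k\ge1$, it yields

$$k\,\widetilde{\mathbb E}\|Xv\|^2=\frac{k\,\mathcal L\big[N^{2\ell-2}\|X\widehat v\|^2\big]}{\mathcal L[N^{2\ell}]}\le42\eta.$$

On the other hand, $\widetilde{\mathbb E}\|v-u/k\|^2\ge0$ and (5.17) give, for large $m$,

$$k\,\widetilde{\mathbb E}\|v\|^2\ge2\widetilde{\mathbb E}[u^\top v]-1\ge3/4.$$

Thus (3.2) forces $\phi\le168\eta\le m^{-\varepsilon/30}$. □

## 6 Conclusions

We have determined the exponent of the sparsity at which fixed levels of the SoS hierarchy certify exact recovery on near-optimal high dimensional designs. It is $1/2$ for every such design, and linear programming already attains it. The restricted eigenvalue condition meets the same obstruction.

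Two limitations remain. The number of columns must be a polynomial in $m$ whose degree grows with the level, so the proportional regime $n=O(m)$ is not covered. The theorems also require spread columns, which excludes very sparse designs. For restricted isometries of order $s$ polynomially smaller than $m$, we obtain the bound $m^{1+\varepsilon}/\sqrt s$ and do not know whether it is sharp.

## References

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*.

Bourgain, J., Dilworth, S., Ford, K., Konyagin, S. and Kutzarova, D. (2011). Explicit constructions of RIP matrices and related problems. *Duke Mathematical Journal*.

d'Aspremont, A. and El Ghaoui, L. (2011). Testing the nullspace property using semidefinite programming. *Mathematical Programming*.

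d'Aspremont, A. and El Karoui, N. (2010). Weak recovery conditions from graph partitioning bounds and order statistics. arXiv:1004.5151.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021). The average-case time complexity of certifying the restricted isometry property. *IEEE Transactions on Information Theory*.

Feige, U. and Krauthgamer, R. (2003). The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM Journal on Computing*.

Juditsky, A. and Nemirovski, A. (2011). On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Mathematical Programming*.

Koiran, P. and Zouzias, A. (2014). Hidden cliques and the certification of the restricted isometry property. *IEEE Transactions on Information Theory*.

Kümmerle, C. and Mixon, D. G. (2026). Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.

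Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*.

Ma, T. and Wigderson, A. (2015). Sum-of-squares lower bounds for sparse PCA. *NeurIPS*.

Meka, R., Potechin, A. and Wigderson, A. (2015). Sum-of-squares lower bounds for planted clique. *STOC*.

Méla, J.-F. (1982). Mesures $\varepsilon$-idempotentes de norme bornée. *Studia Mathematica*.

Parrilo, P. A. (2003). Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*.

Potechin, A. and Rajendran, G. (2022). Sub-exponential time sum-of-squares lower bounds for principal components analysis. *NeurIPS*.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*.

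Tillmann, A. M. and Pfetsch, M. E. (2014). The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Transactions on Information Theory*.

Wang, T., Berthet, Q. and Plan, Y. (2016). Average-case hardness of RIP certification. *NeurIPS*.

Wang, Z., Gu, Q. and Liu, H. (2015). Statistical limits of convex relaxations. arXiv:1503.01442.
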